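# A Sharp Persistence Criterion for the Solvability of Generalized Quasivariational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theorem of Tuan and Sach for generalized quasivariational inclusions in locally convex spaces requires certain auxiliary solution sets to be nonempty and acyclic. We keep their other assumptions and replace this one by a quantitative condition. To a merit function we attach a defect, which measures how long holes of increasing dimension persist in its sublevel sets. If the defect is finite, some feasible point has residual at most its defect. The Tuan–Sach theorem is the case of zero defect. For a continuous merit function, convex constraint sets and a finite-dimensional decision set, the defect at a point depends only on the sublevel sets at that point. An exact solution then exists as soon as every feasible non-solution has one acyclic sublevel set below its residual, at a level which may vary arbitrarily with the point. Under prescribed bounds on the persistence of holes, the resulting estimate is optimal.

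## 1. Introduction

Let $K$ and $E$ be nonempty convex subsets of locally convex Hausdorff spaces $X$ and $Z$, and let $Y$ be a topological space. Let $A:K\to2^K$, $B:E\times K\to2^E$ and $C,F:E\times K\times K\to2^Y$ have nonempty values. We study the two problems of Tuan and Sach [16].

**Problem $(P_1)$:** Find $(z_0,x_0)\in B(z_0,x_0)\times A(x_0)$ with
$$F(z_0,x_0,x)\subset C(z_0,x_0,x_0)\quad\text{for all }x\in A(x_0).$$

**Problem $(P_2)$:** Find $(z_0,x_0)\in B(z_0,x_0)\times A(x_0)$ with
$$F(z_0,x_0,x_0)\subset C(z_0,x_0,x)\quad\text{for all }x\in A(x_0).$$

We call $p=(z,\xi)\in E\times K$ a *state*. Freezing the state gives the auxiliary solution sets
$$T_1(p)=\{x\in A(\xi):F(p,\xi')\subset C(p,x)\ \ \forall\xi'\in A(\xi)\},$$
$$T_2(p)=\{x\in A(\xi):F(p,x)\subset C(p,\xi')\ \ \forall\xi'\in A(\xi)\}.$$
Theorem 3.1 of [16] asserts that $(P_i)$ is solvable if every $T_i(p)$ is nonempty and acyclic and the following condition holds.

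**(H)** $A$ is compact and continuous with closed values, $B$ is compact and acyclic, $F$ is lower semicontinuous, and $C$ has closed graph.

The proof uses Park's extension [11] of the Eilenberg–Montgomery theorem [5]. Later work treats abstract variational relations [9] and generalized convex spaces [8]. The usual hypothesis is that one prescribed set is convex or acyclic at every state. This is either the set of optimal responses, as in [4, 16], or the set of strict improvements, as in [10]. Fixed point theorems for nonacyclic maps are also known, for instance when the exceptional states form a set of small dimension (see [6]).

In this paper $T_i(p)$ may be empty, or have arbitrary cohomology, on open sets of states. We regard $T_i(p)$ as the zero set of a merit function and follow its holes through the sublevel sets. Under (H) we prove the following.

1. If the resulting defect $\rho$ is finite, some feasible state $p$ has residual at most $\rho(p)$ (Theorem 3.1). The case $\rho\equiv0$ is Theorem 3.1 of [16].
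2. For continuous merit functions and convex constraints, $\rho$ is the upper envelope of a number $\delta(p)$ computed from the sublevel sets at $p$ alone. If also $\dim K<\infty$, then $\rho=\delta$ (Theorem 3.2). This gives exact solutions under pointwise conditions (Corollary 3.1). In infinite dimensions our pointwise condition requires a fixed relative margin.
3. For prescribed bounds on the persistence of holes in each degree, the estimate cannot be improved (Theorem 3.3).

Section 4 gives a sharp threshold for exact solvability and an application to games with nonconvex costs.

Two ideas are borrowed. The first is to use an increasing sequence of set-valued maps in which each inclusion kills one dimension. It goes back to Shchepin and Brodskii [12]. Homological versions and fixed point consequences are given in [1, 17], and chain approximations in [13]. For a single sequence, our Lemma 2.3 is a variant of those results. The second is the interleaving argument of persistent homology [2, 3]. Errors that accumulate degree by degree also occur in the approximate nerve theorem [7]. To our knowledge, the new points are that the pointwise optimal levels automatically form such a sequence, the resulting solvability criteria and their optimality, and the sharing of dimensions among players in Theorem 4.1.

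## 2. Preliminaries

We abbreviate upper and lower semicontinuous to usc and lsc. A set-valued map is *closed* if its graph is closed, and *compact* if its image lies in a compact subset of the target. A compact map with closed values in a Hausdorff space is usc if and only if it is closed. For a function $h$ with values in $[0,\infty]$, let $h^*$ be the smallest usc function above $h$.

We write $\tilde H^q$ for reduced Čech cohomology with rational coefficients. A compact Hausdorff space is *acyclic* if it is nonempty and all these groups vanish. By duality this agrees with the homological definition in [16]. A map is *acyclic* if it is usc with compact acyclic values. For nonempty compact sets $S\subset S'$ we write
$$S\prec_q S'\quad\text{if the restriction }\tilde H^q(S')\to\tilde H^q(S)\text{ is zero.}$$
This relation persists when $S$ is decreased or $S'$ is increased.

We use standard facts from [14]. Čech cohomology is homotopy invariant, and it agrees naturally with singular cohomology on spaces homotopy equivalent to compact polyhedra. It is continuous: the cohomology of a directed intersection of compact sets is the direct limit of their cohomologies. Also, $\tilde H^q(S)=0$ for compact $S\subset\mathbb R^n$ and $q\ge n$. All chains have rational coefficients, and $|c|$ is the support of a singular chain $c$.

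Let $V$ be an open convex symmetric neighborhood of $0$ in a locally convex Hausdorff space. If $L$ is compact, $W$ is convex and $L\subset W+V$, a finite partition of unity gives a continuous map $a$ from $L$ into a polytope in $W$ with $a(x)-x\in V$ for all $x$. We call it a *Schauder $V$-map*.

**Definition 2.1.** Let $P$ be a topological space and $L$ a compact Hausdorff space. A *ladder* from $P$ to $L$ is a sequence of closed maps $S_q:P\to2^L$, $q\ge0$, with nonempty values, such that $S_q(p)\prec_qS_{q+1}(p)$ for all $p$ and $q$.

An acyclic map into $L$ gives a constant ladder.

In the next two lemmas $Q$ is a Tychonoff cube. A *cylinder* in $Q$ is a finite union of closed boxes, each restricting only finitely many coordinates. Every compact subset of $Q$ has a base of neighborhoods which are cylinders.

**Lemma 2.1.** *Let $S\prec_qS'$ be compact subsets of $Q$, and let $W'$ be a cylinder neighborhood of $S'$. Then $S$ has a cylinder neighborhood $W\subset W'$ such that every reduced singular $q$-cycle in $W$ bounds in $W'$.*

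*Proof.* A cylinder is the product of a compact polyhedron and a cube. Hence its Čech cohomology is finite-dimensional and dual to its singular homology. Every class in $\tilde H^q(W')$ vanishes on $S$. By continuity, a basis of this space vanishes on some cylinder neighborhood $W\subset W'$ of $S$. The assertion follows by duality. ∎

For a simplex $\sigma$ of a triangulation, let $\operatorname{St}\sigma$ be the union of the closed simplices containing $\sigma$.

**Lemma 2.2.** *Let $(S_q)$ be a ladder from a cube $D\subset\mathbb R^n$ to $Q$. For $0\le q\le k$, let $O_q\subset D\times Q$ be an open neighborhood of $\operatorname{gr}S_q$. For every sufficiently fine triangulation of $D$, there is an augmentation-preserving chain map $c$, from the simplicial chains of the $k$-skeleton to the singular chains of $Q$, such that*
$$\operatorname{St}\sigma\times|c(\sigma)|\subset O_{\dim\sigma}\qquad(\dim\sigma\le k).\tag{2.1}$$

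*Proof.* We use induction on $k$. Each $u\in D$ has an open neighborhood $U_u$ and a point $x_u\in S_0(u)$ with $U_u\times\{x_u\}\subset O_0$. In a fine triangulation the star of each vertex lies in some $U_u$, and we send the vertex to $x_u$. This settles $k=0$.

Assume the assertion for $k$, and let $O_0,\dots,O_{k+1}$ be given. For $u\in D$, choose an open neighborhood $U_u$ of $u$ and a cylinder neighborhood $W_u'$ of $S_{k+1}(u)$ with $U_u\times W'_u\subset O_{k+1}$. Lemma 2.1, with $q=k$, gives a neighborhood $W_u\subset W_u'$ of $S_k(u)$. Since $S_k$ is usc, we may shrink $U_u$ so that $S_k(\overline{U_u})\subset\operatorname{int}W_u$.

Take a finite subcover $(U_j)$, with corresponding sets $W_j,W_j'$. Then
$$O_k'=O_k\setminus\bigcup_j\overline{U_j}\times(Q\setminus\operatorname{int}W_j)$$
is an open neighborhood of $\operatorname{gr}S_k$. Apply the induction hypothesis to $O_0,\dots,O_{k-1},O_k'$, for a triangulation so fine that every star also lies in some $U_j$.

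Let $\sigma$ be a $(k+1)$-simplex, and choose $j$ with $\operatorname{St}\sigma\subset U_j$. The star of each $k$-face $\tau$ of $\sigma$ meets $U_j$, so $|c(\tau)|\subset W_j$. Thus $c(\partial\sigma)$ is a reduced cycle in $W_j$. Let $c(\sigma)$ be a chain in $W_j'$ with this boundary. Then (2.1) holds for $\sigma$. ∎

**Lemma 2.3.** *Let $M\subset\mathbb R^n$ be nonempty, compact and convex. For $1\le i\le N$, let $(S^i_q)$ be a ladder from $M$ to a compact Hausdorff space $L_i$. Let $\varphi:\prod_iL_i\to M$ be continuous. Then there are $x\in\prod_iL_i$ and integers $q_i\ge0$ such that*
$$q_1+\dots+q_N\le n,\qquad x_i\in S^i_{q_i}(\varphi(x))\quad(1\le i\le N).$$

*Proof.* The case $n=0$ is trivial, so let $n\ge1$. Choose $D=[-R,R]^n$ with $M\subset\operatorname{int}D$. Extend the ladders to $D$ by composing them with the nearest-point retraction onto $M$. Embed each $L_i$ in a Tychonoff cube $Q_i$. By Tietze's theorem and the nearest-point retraction, extend $\varphi$ to a continuous map $\prod_iQ_i\to M$.

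Suppose the assertion fails. Each graph $\operatorname{gr}S_q^i$ is the intersection of its closed neighborhoods, and only finitely many multi-indices occur. By compactness there are open sets $O_q^i\supset\operatorname{gr}S^i_q$, $0\le q\le n$, such that the conditions
$$u=\varphi(x),\qquad \sum_iq_i\le n,\qquad (u,x_i)\in O^i_{q_i}\ \text{ for all }i\tag{2.2}$$
cannot hold together.

Choose one triangulation of $D$ for which Lemma 2.2, with $k=n$, gives chain maps $c_1,\dots,c_N$. Order its vertices, and let $\iota$ send each simplex to the corresponding affine singular simplex. Put $\Phi(u,x)=u-\varphi(x)$. For $\sigma=[v_0,\dots,v_k]$ define
$$\chi(\sigma)=\sum_{0\le k_1\le\dots\le k_N\le k}\Phi_\#\Big(\iota[v_0,\dots,v_{k_1}]\times c_1[v_{k_1},\dots,v_{k_2}]\times\dots\times c_N[v_{k_N},\dots,v_k]\Big).$$
This is the composition of the iterated Alexander–Whitney diagonal, the map $\iota\otimes c_1\otimes\dots\otimes c_N$, the cross product and $\Phi_\#$. Hence $\chi$ is an augmentation-preserving chain map.

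Every point of $|\chi(\sigma)|$ has the form $u-\varphi(x)$ with $u\in\sigma$ and $x_i\in|c_i(\sigma_i)|$, where the $\sigma_i$ are faces of $\sigma$ and $\sum_i\dim\sigma_i\le n$. Since $u\in\operatorname{St}\sigma_i$, (2.1) gives $(u,x_i)\in O^i_{\dim\sigma_i}$. As (2.2) is impossible, $u\ne\varphi(x)$. Thus $\chi$ takes values in the chains of $\mathbb R^n\setminus\{0\}$.

For a simplex $\sigma\subset\partial D$, let $\Omega(\sigma)$ be the set of $w\in\mathbb R^n$ such that $\epsilon w_j>0$ for every facet $\{u\in D:\epsilon u_j=R\}$, $\epsilon=\pm1$, containing $\sigma$. This convex set omits $0$ and contains both $\sigma$ and $\sigma-M$. Moreover, $\Omega(\tau)\subset\Omega(\sigma)$ when $\tau$ is a face of $\sigma$. By the acyclic carrier theorem, the restrictions of $\iota$ and $\chi$ to $\partial D$ are chain homotopic in $\mathbb R^n\setminus\{0\}$.

Let $[D]$ be the fundamental chain of $D$. The cycle $\iota(\partial[D])$ generates $\tilde H_{n-1}(\mathbb R^n\setminus\{0\})$. But it is homologous to $\chi(\partial[D])=\partial\chi([D])$, a contradiction. ∎

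## 3. Existence Theorems

We first define the defect over an arbitrary topological space $P$. A *filtered map* is a pair $(G,g)$, where $G:P\to2^K$ is a compact usc map with nonempty closed values and $g:P\times K\to[0,\infty)$ is an lsc function. The pair is *regular* if $G$ is continuous with convex values and $g$ is continuous. Put
$$S(p,t)=\{x\in G(p):g(p,x)\le t\},\qquad m(p)=\min_{x\in G(p)}g(p,x).$$
For $s\ge m(p)$, let
$$d_q(p,s)=\inf\{t\ge s:S(p,s)\prec_qS(p,t)\},$$
with $\inf\emptyset=\infty$ and $d_q(p,\infty)=\infty$. This is the level by which all $q$-dimensional holes present at level $s$ have been filled.

The *pointwise defect* $\delta$ is defined by
$$\delta_0(p)=m(p),\qquad\delta_{q+1}(p)=d_q(p,\delta_q(p)),\qquad\delta(p)=\sup_q\delta_q(p).\tag{3.1}$$
The *defect* $\rho$ is obtained by taking an upper envelope at each step:
$$\rho_0=m^*,\qquad\rho_{q+1}=\big(d_q(\cdot,\rho_q(\cdot))\big)^*,\qquad\rho=\big(\sup_q\rho_q\big)^*.\tag{3.2}$$

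*Remark 1.* Each degree is used only once in (3.1), and in increasing order. Holes of dimension $q$ that appear after level $\delta_q(p)$ are ignored, however long they persist. If the sublevel sets have a finite reduced barcode, $\delta(p)$ is the highest level reachable from $m(p)$ along overlapping or abutting bars of strictly increasing degrees. The proofs do not use barcodes.

**Lemma 3.1.** *Let $(G,g)$ be a filtered map.*

(i) *If $d_q(p,s)\le t<\infty$, then $S(p,s)\prec_qS(p,t)$.*

(ii) *If $r:P\to[0,\infty)$ is usc, then $p\mapsto S(p,r(p))$ is closed. If $r_q:P\to[0,\infty)$ are usc, $r_0\ge m$ and $r_{q+1}(p)\ge d_q(p,r_q(p))$ for all $p,q$, then the maps $p\mapsto S(p,r_q(p))$ form a ladder.*

(iii) *If $S(p,t)$ is acyclic, then $\delta(p)\le t$.*

*Proof.* (i) The assertion is clear for $t>d_q(p,s)$. If equality holds, every class on $S(p,t)=\bigcap_{t'>t}S(p,t')$ extends to some $S(p,t')$ by continuity. It therefore vanishes on $S(p,s)$.

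(ii) The graph is the intersection of $\operatorname{gr}G$ with the closed set $\{(p,x):g(p,x)\le r(p)\}$. The second assertion follows from this and (i).

(iii) We have $m(p)\le t$. If $\delta_q(p)\le t$, then $\tilde H^q(S(p,t))=0$ gives $\delta_{q+1}(p)\le t$. ∎

The next lemma shows that the intermediate envelopes in (3.2) are unnecessary for regular pairs.

**Lemma 3.2.** *If $(G,g)$ is regular, then every $\delta_q$ is finite and usc, and $\delta^*$ is finite.*

*Proof.* By Berge's maximum theorem, $m$ and $\mu(p)=\max_{x\in G(p)}g(p,x)$ are continuous. The set $S(p,\mu(p))=G(p)$ is convex. Lemma 3.1(iii) gives $\delta\le\mu$, and hence $\delta^*\le\mu$.

Fix $p$. Since $G(p)$ is compact and $G,g$ are continuous, for every $\varepsilon>0$ there are a neighborhood $U$ of $p$ and an open convex symmetric neighborhood $V$ of $0$ such that, for all $p'\in U$,
$$|g(p',x')-g(p,x)|<\varepsilon\quad\text{if }x\in G(p),\ x'\in K\cap(x+V),\tag{3.3}$$
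$$G(p')\subset G(p)+V,\qquad G(p)\subset G(p')+V.\tag{3.4}$$

Assume inductively that $\delta_q$ is usc. Put $s=\delta_q(p)$, let $t>\delta_{q+1}(p)$, and choose $t_1,t_2$ with $\delta_{q+1}(p)<t_1<t_2<t$. We must show that $\delta_{q+1}\le t$ near $p$.

*Step 1: the restriction $\tilde H^q(S(p,t_2))\to\tilde H^q(S(p,t_1))$ has finite rank.* Take $V$ from (3.3) for $\varepsilon=t_2-t_1$, and a Schauder $V$-map $a$ from $G(p)$ into a polytope $M\subset G(p)$. For $x\in S(p,t_1)$, the segment $[x,a(x)]$ lies in $G(p)$, and $g(p,\cdot)<t_2$ on it.

The compact set $a(S(p,t_1))$ lies in the relatively open subset $\{g(p,\cdot)<t_2\}$ of $M$. It therefore lies in a compact polyhedron contained in $S(p,t_2)$. Up to homotopy, the inclusion $S(p,t_1)\subset S(p,t_2)$ factors through this polyhedron, which proves the claim.

*Step 2: there is $s_1\in(s,t_1]$ such that*
$$S(p,s_1)\prec_qS(p,t_2).\tag{3.5}$$
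The finite-dimensional image found in Step 1 vanishes on $S(p,s)$, because $t_1>d_q(p,s)$. Since $S(p,s)=\bigcap_{s'>s}S(p,s')$, continuity shows that it already vanishes on some $S(p,s_1)$.

*Step 3: passage to nearby states.* Choose $\varepsilon>0$ with $s+2\varepsilon\le s_1$ and $t_2+\varepsilon\le t$. Take $U,V$ as in (3.3) and (3.4), and shrink $U$ so that $\delta_q<s+\varepsilon$ on $U$.

Let $p'\in U$ and $s'=\delta_q(p')$. By (3.4) there are Schauder $V$-maps $a:G(p')\to G(p)$ and $b:G(p)\to G(p')$. By (3.3) they restrict to maps
$$S(p',s')\xrightarrow{\ a\ }S(p,s_1)\subset S(p,t_2)\xrightarrow{\ b\ }S(p',t).\tag{3.6}$$
For $x\in S(p',s')$, both $x$ and $b(a(x))$ belong to the convex set $G(p')\cap(a(x)+V)$. On this set (3.3) gives $g(p',\cdot)<s_1+\varepsilon\le t$. Hence the composition (3.6) is homotopic in $S(p',t)$ to the inclusion. By (3.5) it induces zero on $\tilde H^q$. Thus $\delta_{q+1}(p')\le t$. ∎

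For the rest of this section we assume (H), take $P=E\times K$, and fix $i\in\{1,2\}$. A *merit pair* for $(P_i)$ is a filtered map $(G,g)$ such that
$$T_i(p)=\{x\in G(p):g(p,x)=0\}\quad\text{for all }p\in P.$$
The usual choice is $G(z,\xi)=A(\xi)$. A state $p=(z,\xi)$ is *feasible* if $z\in B(p)$ and $\xi\in G(p)$. The *residual* of a state is $\gamma(p)=g(p,\xi)$. The solutions of $(P_i)$ are exactly the feasible states with zero residual.

*Remark 2.* By [16, Lemma 3.1], (H) implies that $T_i$ has closed graph. A merit pair therefore always exists: take $G=A$, with $g=0$ on $\operatorname{gr}T_i$ and $g=1$ elsewhere.

If $E$ and $K$ are metrizable, we may instead use the continuous function
$$g(p,x)=\min\{1,\operatorname{dist}((p,x),\operatorname{gr}T_i)\}.$$
This gives a regular pair with $G=A$ if $A$ has convex values, with $G\equiv K$ if $K$ is compact, and with $G=\operatorname{co}A$ if $\dim K<\infty$. In particular, for metrizable $E$ and finite-dimensional $K$, regular pairs exist under (H) alone.

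**Theorem 3.1.** *Assume* (H), *and let $(G,g)$ be a merit pair for $(P_i)$ whose defect $\rho$ is finite at every state. Then there is a feasible state $p_0$ with*
$$\gamma(p_0)\le\rho(p_0).$$
*In particular, $(P_i)$ has a solution if $\rho(p)<\gamma(p)$ at every feasible state with $\gamma(p)>0$.*

*Proof.* Choose compact sets $L_1\subset E$ and $L_2\subset K$ containing the images of $B$ and $G$, and put $L=L_1\times L_2$. By Lemma 3.1(ii), the maps $S(\cdot,\rho_q(\cdot))$ form a ladder, and the map
$$\tau(p)=B(p)\times S(p,\rho(p))$$
is closed.

Let $V$ be an open convex symmetric neighborhood of $0$ in $Z\times X$. Take a Schauder $V$-map $\varphi_V$ from $L$ into a polytope $M_V\subset P$. Identify the affine hull of $M_V$ with a Euclidean space. Apply Lemma 2.3 to $\varphi_V$, the constant ladder $B$ and the ladder $S(\cdot,\rho_q(\cdot))$, both restricted to $M_V$. Since $\rho_q\le\rho$, we obtain $y_V\in L$ with $y_V\in\tau(\varphi_V(y_V))$.

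As $V$ shrinks, a subnet of $(y_V)$ converges to some $p_0\in L$. Since $\varphi_V(y_V)-y_V\in V$, the points $\varphi_V(y_V)$ converge to $p_0$ along the same subnet. Thus $p_0\in\tau(p_0)$, which is the first assertion. The second follows at once. ∎

*Remark 3.* By Lemma 3.1(i), $\rho\equiv0$ if and only if every $T_i(p)$ is nonempty and acyclic. In view of Remark 2, Theorem 3.1 contains [16, Theorem 3.1] in its full generality.

**Theorem 3.2.** *Assume* (H), *and let $(G,g)$ be a regular merit pair for $(P_i)$.*

(i) *There is a feasible state $p_0$ with $\gamma(p_0)\le\delta^*(p_0)$. Hence $(P_i)$ has a solution if, for some constant $\theta<1$, we have $\delta(p)\le\theta\gamma(p)$ at every state with $\gamma(p)>0$.*

(ii) *If $\dim K=n<\infty$, there is a feasible state $p_0$ with*
$$\gamma(p_0)\le\delta(p_0)=\delta_n(p_0).$$
*Hence $(P_i)$ has a solution if $\delta(p)<\gamma(p)$ at every feasible state with $\gamma(p)>0$. The dimension of $E$ is arbitrary.*

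*Proof.* By Lemma 3.2 and induction, $\rho_q=\delta_q$ for all $q$. So $\rho=\delta^*$ is finite, and Theorem 3.1 applies. Since $\gamma$ is continuous, the inequality $\delta\le\theta\gamma$ on the open set $\{\gamma>0\}$ implies $\delta^*\le\theta\gamma<\gamma$ there. This proves (i).

If $\dim K=n$, then $d_q(p,s)=s$ for $q\ge n$. Hence $\delta=\delta_n$, which is usc by Lemma 3.2. Thus $\delta^*=\delta$, and (ii) follows. ∎

**Corollary 3.1.** *Assume* (H), *and let $(G,g)$ be a regular merit pair for $(P_i)$. Each of the following conditions implies that $(P_i)$ has a solution.*

(i) *There is $\theta<1$ such that, for every state $p$ with $\gamma(p)>0$, the set $S(p,t)$ is acyclic for some $t\le\theta\gamma(p)$.*

(ii) *$\dim K<\infty$ and, for every feasible state $p$ with $\gamma(p)>0$, either $S(p,t)$ is acyclic for some $t<\gamma(p)$, or the set*
$$\{x\in G(p):g(p,x)<\gamma(p)\}\tag{3.7}$$
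*is nonempty and contractible.*

*Proof.* If $S(p,t)$ is acyclic, then $\delta(p)\le t$ by Lemma 3.1(iii).

If (3.7) is nonempty and contractible, then $m(p)<\gamma(p)$. Each $S(p,s)$ with $m(p)\le s<\gamma(p)$ contracts within a compact subset of (3.7), and hence within some $S(p,t)$ with $t<\gamma(p)$. By induction, $\delta_q(p)<\gamma(p)$ for every $q$.

Both assertions now follow from Theorem 3.2. ∎

*Remark 4.* In (ii), taking $t=0$ at every state gives the acyclicity hypothesis of [16]. Using (3.7) at every state gives a hypothesis of the type in [10]. The corollary allows the level, and the choice between the two alternatives, to depend on the state with no continuity or measurability. Example 4.2 shows that continuity of $g$ cannot be dropped. We do not know whether the last assertion of Theorem 3.2(ii), or Corollary 3.1(ii), holds for infinite-dimensional $K$.

We now show that the recursion (3.1) gives the best estimate obtainable from bounds on the functions $d_q$.

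**Theorem 3.3.** *For $q\ge0$, let $D_q:[0,\infty)\to[0,\infty)$ be nondecreasing, with $D_q(s)\ge s$. Put $r_0=0$ and $r_{q+1}=D_q(r_q)$, and suppose that $0<r=\lim r_q<\infty$. Consider the problems $(P_i)$ satisfying* (H), *with a merit pair such that*
$$m\equiv0,\qquad d_q(p,s)\le D_q(s)\quad\text{for all }p,q\text{ and }s\in[0,\infty).\tag{3.8}$$

(i) *Every such problem has a feasible state with residual at most $r$.*

(ii) *There is such a problem, with a regular merit pair, in which every state has residual exactly $r$. If $r_n=r$ for some $n$, one can take $K=[-1,1]^n$.*

*Proof.* (i) Induction gives $\rho_q\le r_q$. Hence $\rho\le r$, and Theorem 3.1 applies.

(ii) Let $I=[-1,1]$. Take $K=I^n$ if $r_n=r$, and $K=I^{\mathbb N}$ with the product topology if there is no such $n$. Number the coordinates from $0$. Take $E=\{0\}$, $B\equiv\{0\}$ and $A=G\equiv K$, and omit $z$ from the notation. Define
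$$g(\xi,x)=r-\sup_j\,(r-r_j)\min\{1,|x_j-\xi_j|\}.$$
This function is nonnegative, and it is continuous because $r-r_j\to0$. Clearly $g(\xi,\xi)=r$. One of the choices $x_0=\pm1$ gives $g(\xi,x)=0$, so $m\equiv0$.

Put $F(\xi,x)=\{g(\xi,x)\}$, with $C=F+\mathbb R_+$ for $(P_1)$ and $C=F-\mathbb R_+$ for $(P_2)$. Then (H) holds, and $T_i(\xi)$ is the zero set of $g(\xi,\cdot)$. So $(G,g)$ is a regular merit pair with $\gamma\equiv r$.

It remains to bound $d_q$. For $t\ge r$ we have $S(\xi,t)=K$. For $r_q\le t<r_{q+1}$,
$$S(\xi,t)=\{x\in K:x_j\in J_j\text{ for some }j\le q\},\qquad J_j=\Big\{a\in I:|a-\xi_j|\ge\frac{r-t}{r-r_j}\Big\}.$$
The fraction lies in $(0,1]$, so $J_j$ consists of one or two closed intervals, possibly degenerate. Hence $H^*(I,J_j)$ is concentrated in degree $1$.

The pair $(K,S(\xi,t))$ is the product of the pairs $(I,J_j)$, $0\le j\le q$, and a cube. By the Künneth formula its cohomology is concentrated in degree $q+1$. Since $K$ is contractible, $\tilde H^*(S(\xi,t))$ is concentrated in degree $q$.

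We have shown that $\tilde H^q(S(\xi,s))=0$ whenever $s\notin[r_q,r_{q+1})$. For such $s$ we get $d_q(\xi,s)=s\le D_q(s)$. For $s\in[r_q,r_{q+1})$, the vanishing at level $r_{q+1}$ gives
$$d_q(\xi,s)\le r_{q+1}=D_q(r_q)\le D_q(s).$$
Thus (3.8) holds. ∎

These examples satisfy $\delta\le\delta^*=\rho\le\gamma$ and have no solution. So the strict inequalities in Theorems 3.1 and 3.2 cannot be replaced by weak ones.

## 4. Special Cases

We begin with a concrete residual. Assume (H). Let $Y$ be normed, let $A$ have convex values, and let $F$ be continuous with compact values. Suppose that $(p,x,y)\mapsto\operatorname{dist}(y,C(p,x))$ is continuous. Put
$$g_1(p,x)=\max\{\operatorname{dist}(y,C(p,x)):\xi'\in A(\xi),\ y\in F(p,\xi')\},$$
$$g_2(p,x)=\max\{\operatorname{dist}(y,C(p,\xi')):\xi'\in A(\xi),\ y\in F(p,x)\}.$$
By Berge's theorem, $(A,g_i)$ is a regular merit pair for $(P_i)$. The inequality $\gamma(p)\le t$ says that the inclusions of $(P_i)$ hold at $p$ after the values of $C$ are replaced by their closed $t$-neighborhoods.

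For any regular filtered map, let
$$\beta_q(p)=\sup_{m(p)\le s<\infty}\big(d_q(p,s)-s\big).$$
This is the longest lifetime of a $q$-dimensional hole at $p$. It vanishes if $g(p,\cdot)$ is quasiconvex. From (3.1),
$$\delta_k(p)\le m(p)+\sum_{q<k}\beta_q(p).\tag{4.1}$$

**Corollary 4.1.** *Let $\theta_q\ge0$ for $q\ge0$. The following statements are equivalent.*

(i) *$\sum_q\theta_q<1$.*

(ii) *Problem $(P_i)$ is solvable whenever* (H) *holds, all sets $T_i(p)$ are nonempty, and there is a regular merit pair with $\beta_q(p)\le\theta_q\gamma(p)$ for all $q$ and all states with $\gamma(p)>0$.*

*Proof.* Nonemptiness of the sets $T_i(p)$ means that $m\equiv0$. So (i) implies (ii) by (4.1) and Theorem 3.2(i).

If (i) fails, choose $0\le\theta_q'\le\theta_q$ with $\sum_q\theta'_q=1$. Theorem 3.3(ii), with $D_q(s)=s+\theta_q'$, gives a problem with $m\equiv0$, $\beta_q\le\theta'_q$ and $\gamma\equiv1$. It has no solution, so (ii) fails. ∎

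Next we consider several players who interact through an $n$-dimensional aggregate. Lemma 2.3 shows that they share $n$ steps of the recursion (3.1) among them.

**Theorem 4.1.** *Let $K_1,\dots,K_N$ be nonempty compact convex sets in locally convex Hausdorff spaces. Let $M\subset\mathbb R^n$ be compact and convex, and let $\varphi:\prod_jK_j\to M$ be continuous. Let $A_j:M\to2^{K_j}$ be continuous with nonempty closed convex values, and let $f_j:M\times K_j\to\mathbb R$ be continuous. Put*
$$g_j(u,y)=\max\Big\{0,\ f_j(u,y)-\min_{y'\in A_j(u)}f_j(u,y')\Big\},$$
*and let $\delta^j_q$, $\beta^j_q$ be the quantities associated with $(A_j,g_j)$. Then there are $x\in\prod_jK_j$ and integers $q_j\ge0$ with $\sum_jq_j\le n$ such that, for $u=\varphi(x)$ and every $j$,*
$$x_j\in A_j(u),\qquad f_j(u,x_j)-\min_{y\in A_j(u)}f_j(u,y)\le\delta^j_{q_j}(u)\le\sum_{q<q_j}\beta^j_q(u).$$
*In particular, $x_j$ minimizes $f_j(u,\cdot)$ over $A_j(u)$ for all but at most $n$ indices $j$.*

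*Proof.* By Berge's theorem, each $(A_j,g_j)$ is a regular filtered map over $M$, and its minimum function is zero. By Lemmas 3.1(ii) and 3.2, the maps
$$u\mapsto\{y\in A_j(u):g_j(u,y)\le\delta_q^j(u)\},\qquad q\ge0,$$
form a ladder. Apply Lemma 2.3 and (4.1). ∎

*Remark 5.* For additive aggregates, the fact that at most $n$ agents need deviate is the Shapley–Folkman phenomenon [15]. Here $\varphi$ is any continuous map, and the deviations are bounded by lifetimes of holes.

If all $K_j$ are finite-dimensional, take $M=\prod_jK_j$ and $\varphi=\mathrm{id}$. Every game with continuous costs on these sets then has a pure profile $x$ at which the regret of player $j$ is at most $\sum_{q<\dim K_j}\beta_q^j(x)$. For $N=1$ and $A_1\equiv K_1=K\subset\mathbb R^n$, we obtain a form of Ky Fan's inequality for an arbitrary continuous $f$: some $x\in K$ satisfies
$$f(x,x)\le\min_{y\in K}f(x,y)+\beta_0(x)+\dots+\beta_{n-1}(x).$$
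By Theorem 3.3, no coefficient in this sum can be decreased.

We end with two examples. In both, $E=\{0\}$, $B\equiv\{0\}$, $A=G\equiv K$, $F\equiv\{0\}\subset\mathbb R$ and $C(\xi,x)=[g(\xi,x),\infty)$. Then $(G,g)$ is a merit pair for $(P_1)$.

*Example 4.1.* Let $K=[0,1]$. Let $h$ take the values $0,1,0,4,1,3$ at $0,\frac15,\frac25,\frac35,\frac45,1$, be affine between consecutive points, and equal $3$ on $[1,\infty)$. Put $g(\xi,x)=\xi h(x/\xi)$ for $\xi>0$, and $g(0,x)=0$. Then $g$ is continuous and $\gamma(\xi)=3\xi$.

For every $\xi>0$ we have $T_1(\xi)=\{0,2\xi/5\}$. Every set $S(\xi,t)$ with $0\le t<\gamma(\xi)$ has two components, and so does the set (3.7). Thus the acyclicity and contractibility hypotheses of [10, 16], and even those of Corollary 3.1, fail at every non-solution.

However, the two points of $T_1(\xi)$ are joined at level $\xi$. Hence $\delta(\xi)=\xi<\gamma(\xi)$, and Theorem 3.2(ii) applies. The solution is $\xi=0$.

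*Example 4.2.* Let $K$ be the closed unit disc in $\mathbb R^2$, and put
$$R_1(\xi)=\{x:|x|=1,\ \langle x,\xi\rangle\le|\xi|/2\},\qquad R_0(\xi)=\{x\in R_1(\xi):x_1\ge0\}.$$
Both maps are closed and have nonempty values. Let $g(\xi,\cdot)$ equal $0$ on $R_0(\xi)$, $1$ on $R_1(\xi)\setminus R_0(\xi)$, and $2$ elsewhere. Then $g$ is lsc and (H) holds.

The set $S(0,0)$ is a half-circle, and $S(\xi,1)$ is an arc for every $\xi\ne0$. So $\delta\le1$ everywhere. But $\xi\notin R_1(\xi)$ for all $\xi$, so $\gamma\equiv2$ and $(P_1)$ has no solution. Thus continuity of $g$ cannot be weakened to lower semicontinuity in Theorem 3.2 or Corollary 3.1, and $\rho$ cannot be replaced by $\delta^*$ in Theorem 3.1.
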